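\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\pos}[1]{\left[#1\right]_+}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Weq}{W_{\mathrm{eq}}}
\newcommand{\T}{\mathcal T}

\title{Trading Sensors for Commitment in Network Intrusion Detection:\\
A Resource Augmentation Approach\\[0.4em]
{\large Technical Report}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A defender who commits to a randomized sensor placement can choose which attacks to deter.
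We ask how many extra sensors make up for the loss of this power. We work in the graph
security game of Lin et al., where the attacker may strike any number of targets along
routes of its choice. We assume that no attack benefits both players, and we measure the
defender's gain over leaving the network undefended.

Suppose first that sensors are perfect and equally costly, and that the attacker's penalty
at each target is at most $\kappa$ times its reward, where $\kappa\ge1$. On every network,
every Nash or correlated equilibrium with $K$ sensors obtains at least the fraction
$\min\{1,K/((1+\kappa)B)\}$ of the mixed Stackelberg gain with $B$ sensors. Thus a factor
$1+\kappa$ in sensors replaces commitment, and no smaller factor always does. The same
fraction governs computation. A polynomial time algorithm finds a commitment that attains
it, and no such algorithm improves it by a constant if the Small-Set Expansion Hypothesis
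holds and $\mathrm P\ne\mathrm{NP}$.

For equally costly imperfect sensors that may share an edge, we find the exact factor that
replaces commitment as a function of the payoffs; it is below $2+\kappa$. With several
budgets, an explicit additional factor suffices. With at most one imperfect sensor per
edge, the comparison holds against commitments that deter with a margin, and the margin
cannot be dropped.
\end{abstract}

\begingroup
\small
\tableofcontents
\endgroup
\newpage

\section{Introduction}
\label{sec:introduction}

Sensors protect an infrastructure network in two ways. They catch intruders, and they
persuade intruders to stay away. The second effect depends on what the attacker knows. If
it observes the defender's mixed strategy, the defender can keep just enough detection in
front of a target to make attacking it unprofitable. Under simultaneous play, the defender
would rather move those sensors to routes that are in use, and the attacker anticipates
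this. An operator can seldom be sure that its policy is observed and believed. It can,
however, buy more sensors.

Lin, Zhang, Zhang, Chan, and Xue \cite{lin2026} compare these information settings in a
general-sum graph game in which the attacker may attack any set of targets. They show that
the mixed Stackelberg payoff is at least every Nash payoff. They bound the difference when
all targets share a payoff ratio, and they prove equality in the weighted zero-sum case.
They also prove that the Stackelberg defense is NP-hard to compute, and they give heuristics
without approximation guarantees. This leaves two questions for general payoffs. How many
sensors is commitment worth? How much of that worth can an efficient algorithm collect? For
perfect sensors of equal cost, and under the payoff conditions stated below, the two
questions turn out to have the same worst-case answer.

Commitment is at least as good as any correlated equilibrium \cite{vonstengel2010}. In
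security games with one attack and schedules closed under subsets, Stackelberg strategies
are also Nash strategies, but this fails with several attacks \cite{korzhyk2011nash}. Later
work studies the structure and computation of the two equilibria
\cite{korzhyk2011multiple,xu2016,clanin2022} and the ratio of their payoffs at equal
resources \cite{letchford2014}. The advantage of concentrating announced enforcement at a
deterrence threshold is known in economics \cite{lazear2006,eeckhout2010}, and our lower
bound on stars is an instance of it. Measuring a strategic advantage in extra resources
follows Bulow and Klemperer \cite{bulow1996} for auctions and Roughgarden and Tardos
\cite{roughgarden2002} for routing. We know of no earlier theorem of that kind for
commitment in security games. An equilibrium guarantee that equals the best polynomial
time guarantee is known for congestion games with taxes \cite{paccagnan2021}. Finally, the
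use of cuts and distance levels against an evader is standard in network interdiction
\cite{washburn1995,dahan2022,matuschke2022}.

The main obstacle is that the budget must hold in every realization. A commitment yields a
family of cuts whose \emph{average} size fits the enlarged budget. Some of these cuts may be
too large to deploy, while others leave sensors unused. We test the equilibrium against
deviations that fill the unused capacity, either with a random part of the equilibrium
placement or with a random part of a larger cut. The slack at the small cuts then pays for
the excess at the large ones. This balance holds for $\kappa\ge1$, and the resulting bound
is false for every rational $\kappa<1$.

Our contributions are listed below. All assume that no attack benefits both players, and
$\kappa$ bounds the attacker's ratio of penalty to reward at every target. A
\emph{checkpoint} is a perfect sensor of unit cost.
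\begin{enumerate}[leftmargin=2.2em,itemsep=0.25em]
\item For $\kappa\ge1$, every correlated equilibrium with $K$ checkpoints obtains at least
the fraction $\min\{1,K/((1+\kappa)B)\}$ of the Stackelberg gain with $B$ checkpoints
(Theorem~\ref{thm:main}). The bound does not depend on the network or the target values,
and stars show that it is tight. In particular, doubling the checkpoints replaces
commitment whenever no penalty exceeds the corresponding reward.

\item In the same setting, a commitment with the same guarantee can be computed in
polynomial time (Theorem~\ref{thm:algorithm}). The guarantee is optimal if the Small-Set
Expansion Hypothesis holds and $\mathrm P\ne\mathrm{NP}$ (Theorem~\ref{thm:hardness}).
Under these hypotheses, the best approximation ratio for the mixed Stackelberg gain with
checkpoints is exactly $1/(1+\kappa)$.

\item For imperfect sensors of unit cost that may share an edge, we determine the exact
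factor that replaces commitment (Theorem~\ref{thm:stackable}). It equals $1$ for weighted
zero-sum payoffs and is always below $2+\kappa$. The three budgets of \cite{lin2026} cost
at most a further factor of $4$ if each sensor is affordable by itself.

\item In the full model of \cite{lin2026}, with at most one imperfect sensor per edge,
equilibria under enlarged budgets match every commitment that deters with a margin
inversely proportional to the enlargement (Theorem~\ref{thm:exclusive}).
\end{enumerate}

Section~\ref{sec:model} gives the model. Sections~\ref{sec:nash} and~\ref{sec:stackelberg}
treat simultaneous play and efficient commitment with checkpoints.
Section~\ref{sec:imperfect} turns to imperfect sensors, and Section~\ref{sec:limits} shows
why the assumptions are needed. The appendices prove the two computational results.

\section{System Model and Player Strategies}
\label{sec:model}

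We recall the game of \cite{lin2026} and express its payoffs through two thresholds per
target. We write $\pos{x}=\max\{x,0\}$.

\subsection{Network Environment}

The network is an undirected graph $G=(\mathcal V,\mathcal E)$ with disjoint sets
$\mathcal S$ of sources and $\T$ of targets. Every vertex is reachable from a source. A
\emph{route} is a simple path from a source to a target, and it may pass through other
targets. Our checkpoint constructions use parallel edges. Subdividing them gives a simple
graph and an equivalent game.

\subsection{Defender Strategies}

A sensing action $h$ places a sensor with detection probability $\rho_h$ on an edge $e(h)$.
A \emph{configuration} $z$ is a collection of sensing actions. Sensors detect
independently, so route $r$ escapes detection with probability
\[
 q_r(z)=\prod_{h\in z:\ e(h)\in r}(1-\rho_h).
\]
We consider three kinds of sensors.
\begin{itemize}[leftmargin=2em,itemsep=0.2em]
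\item \emph{Exclusive sensors.} The probabilities $\rho_h$ are arbitrary, and each edge
holds at most one sensor. This is the model of \cite{lin2026}.
\item \emph{Stackable sensors.} The probabilities are arbitrary, and $z$ may be any multiset
of actions. This is the exclusive model after every edge has been subdivided often enough.
\item \emph{Checkpoints.} Every edge supports one action with $\rho_h=1$, and only the
number of sensors is limited. This is the sensing model of \cite{jain2011} and of
\cite[Theorem~4.3]{lin2026}.
\end{itemize}
Every realized configuration must respect the budgets, which leave finitely many feasible
configurations.

\subsection{Attacker Strategies and Utility Functions}

The attacker chooses a set of routes with at most one route to each target. It may attack
all targets or none. An attack on $t$ gives the defender and the attacker $U_D^u(t)<0$ and
$U_A^u(t)>0$ if it is undetected, and $U_D^d(t)>0$ and $U_A^d(t)<0$ if it is detected. A
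target that is not attacked gives both players zero, and utilities add over targets. Define
\[
 L_t=-U_D^u(t),\quad
 \Delta_t=U_D^d(t)-U_D^u(t),\quad
 \omega_t=\frac{L_t}{\Delta_t},\quad
 \kappa_t=\frac{-U_A^d(t)}{U_A^u(t)},\quad
 \tau_t=\frac1{1+\kappa_t}.
\]
Both $\omega_t$ and $\tau_t$ lie in $(0,1)$. An attack detected with probability $x$ is
worth $\Delta_t(x-\omega_t)$ to the defender and a positive multiple of $\tau_t-x$ to the
attacker. Except in Example~\ref{ex:conflict}, we always assume the \emph{conflict
condition}
\begin{equation}
 \tau_t\le\omega_t,\qquad\forall t\in\T.
 \label{eq:conflict}
\end{equation}
It says that no detection probability makes an attack strictly profitable for both players.
It holds for zero-sum payoffs, and it holds whenever the defender's reward for a detection
is small enough.

Without sensors, every target is attacked and the defender receives $-\sum_tL_t$. The
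defender's \emph{gain} is its expected utility plus $\sum_tL_t$. Gains and utilities are
therefore ordered in the same way.

\subsection{Commitments and Equilibria}

A \emph{commitment} is a distribution $\sigma$ over feasible configurations. The attacker
observes $\sigma$ but not its realization. Let $d_t(\sigma)$ be the least detection
probability of a route to $t$ under $\sigma$. Ties are broken in the defender's favor. By
\eqref{eq:conflict}, we may then take $t$ to be \emph{deterred}, that is, not attacked,
exactly when $d_t(\sigma)\ge\tau_t$. The gain of $\sigma$ is
\begin{equation}
 W(\sigma)=\sum_{t\in\T}g_t(d_t(\sigma)),
 \qquad
 g_t(x)=\begin{cases}\Delta_tx,&x<\tau_t,\\ L_t,&x\ge\tau_t.\end{cases}
 \label{eq:gain}
\end{equation}
Each $g_t$ is nondecreasing, and $g_t\le L_t<\Delta_t$. A mixed strong Stackelberg
equilibrium maximizes $W$. We write $W^*(B)$ for the maximum when at most $B$ sensors may be
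deployed.

An \emph{equilibrium} means a correlated equilibrium of the simultaneous game. This is a
distribution over pairs of pure strategies from which neither player gains by applying a
function to its own strategy. Every mixed Nash equilibrium is one. Given an equilibrium,
let $\alpha_t$ be the probability that $t$ is attacked. Let $x_t$ be the conditional
probability that this attack is detected, with $x_t=0$ if $\alpha_t=0$. Put
\begin{equation}
 w_t=\alpha_t\Delta_t,\qquad
 F=\sum_tw_tx_t,\qquad
 \Weq=F+\sum_t(1-\alpha_t)L_t.
 \label{eq:eq-gain}
\end{equation}
Then $\Weq$ is the defender's gain in the equilibrium.

\begin{lemma}
\label{lem:equilibrium}
Every equilibrium has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item $x_t\le\tau_t$ for every $t$.
\item Suppose the defender replaces its configuration $z$ by a random feasible
configuration whose law depends only on $z$, and each attack on $t$ is then detected with
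conditional probability at least $x_t'$. Then $\sum_tw_tx_t'\le F$.
\item Let $\sigma$ be a commitment under any budgets, and let $\Gamma\ge1$. If
$\sum_t\alpha_tg_t(d_t(\sigma))\le\Gamma F$, then $W(\sigma)\le\Gamma\Weq$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $x_t>\tau_t$, the attacker gains by always dropping its route to $t$. This proves (i). A
defender deviation does not change the probabilities $\alpha_t$, so (ii) follows from
\eqref{eq:eq-gain}. For (iii), the bound $g_t\le L_t$ gives
$W(\sigma)\le\sum_t\alpha_tg_t(d_t(\sigma))+\sum_t(1-\alpha_t)L_t$.
\end{proof}

We also use the following \emph{thinning bound}. If each sensor of $z$ is retained with
probability at least $1-p$, not necessarily independently, then every route keeps at least
the fraction $1-p$ of its detection probability. To see this, condition on the set of
sensors of $z$ that would detect the intruder. If that set is nonempty, its first member is
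retained with probability at least $1-p$.

\section{Simultaneous Game with Checkpoints}
\label{sec:nash}

We begin with the main comparison between the two information settings.

\begin{theorem}
\label{thm:main}
Assume \eqref{eq:conflict}, and let $\kappa\ge1$ satisfy $\kappa_t\le\kappa$ for every
target. For all positive integers $B$ and $K$, every equilibrium with $K$ checkpoints
satisfies
\[
 \Weq\ge\min\left\{1,\frac{K}{(1+\kappa)B}\right\}W^*(B).
\]
In particular, if $K\ge(1+\kappa)B$, then every mixed Nash equilibrium with $K$ checkpoints
gives the defender at least its mixed Stackelberg utility with $B$ checkpoints.
\end{theorem}

From here through Section~\ref{sec:stackelberg}, and in the appendices, we write
$\tau=1/(1+\kappa)$. The hypotheses of the theorem say that $\tau\le1/2$ and
$\tau\le\tau_t$ for all $t$.

\subsection{From a Commitment to a Family of Cuts}

For $Z\subseteq\T$, a \emph{cut for $Z$} is an edge set that meets every route to $Z$. Let
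$\lambda(Z)$ be the minimum size of such a cut, so $\lambda(\emptyset)=0$. A \emph{profile}
is a vector $\pi\in[0,1]^{\T}$. Define its level sets and its cost by
\[
 \T_\ell(\pi)=\{t:\pi_t\ge\ell\},
 \qquad
 \cost(\pi)=\int_0^1\lambda(\T_\ell(\pi))\,d\ell .
\]
Since $\lambda$ is monotone, the cost is nondecreasing in each coordinate.

\begin{lemma}
\label{lem:levels}
Let $\sigma$ use at most $B$ checkpoints, and let $y_e$ be the probability that it covers
edge $e$. Let $\dist(v)$ be the distance from $\mathcal S$ to $v$ under the lengths $y$, and
put $\hat d_t=\min\{1,\dist(t)\}$. Then $d(\sigma)\le\hat d$ and $\cost(\hat d)\le B$.
\end{lemma}
\begin{proof}
The union bound on a shortest route gives $d_t(\sigma)\le\hat d_t$. For $\ell>0$, the edges
$\{u,v\}$ with $\dist(u)<\ell\le\dist(v)$ form a cut for $\T_\ell(\hat d)$. An edge $e$ lies
in this cut for a set of levels of measure at most $y_e$, and $\sum_ey_e\le B$.
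\end{proof}

\subsection{Three Defender Deviations}

Fix a commitment $\sigma$ with $B$ checkpoints and an equilibrium with $K$ checkpoints.
Write $d=d(\sigma)$ and $\T_\ell=\T_\ell(d)$. For $\ell\in(0,1]$, define
\[
 m(\ell)=\frac{\lambda(\T_\ell)}K,\qquad
 P(\ell)=\sum_{t\in\T_\ell}w_t,\qquad
 R=\sum_{t:\ d_t\ge\tau_t}w_t(1-d_t).
\]
Both $m$ and $P$ are nonincreasing step functions. The quantity $R$ bounds the part of the
commitment's gain that comes from deterrence, weighted by the equilibrium attack
probabilities.

\begin{lemma}
\label{lem:deviations}
The following hold for all $\ell,\ell'\in(0,1]$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item If $m(\ell)\le1$, then $P(\ell)\le F$. If also $\ell\le\tau$, then
$(1-m(\ell))R\le m(\ell)(F-P(\ell))$.
\item If $m(\ell)>1$, then $P(\ell)\le m(\ell)F$.
\item If $m(\ell)>1\ge m(\ell')$, then
\[
 (1-m(\ell'))(P(\ell)-F)\le(m(\ell)-1+m(\ell'))(F-P(\ell')).
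\]
\end{enumerate}
\end{lemma}
\begin{proof}
Each part applies Lemma~\ref{lem:equilibrium}(ii) to one deviation.

For (i), regard $z$ as occupying $K$ slots, some of which may be empty. Clear $m(\ell)K$
uniformly chosen slots and use them to deploy a minimum cut for $\T_\ell$. Attacks on
$\T_\ell$ are now always detected. By the thinning bound, an attack on any other target $t$
is detected with probability at least $(1-m(\ell))x_t$. With
$J=\sum_{t\in\T_\ell}w_t(1-x_t)$, we have $\sum_{t\notin\T_\ell}w_tx_t=F-P(\ell)+J\ge0$, and
hence
\[
 P(\ell)+(1-m(\ell))\bigl(F-P(\ell)+J\bigr)\le F.
\]
Thus $P(\ell)\le F$ and $(1-m(\ell))J\le m(\ell)(F-P(\ell))$. If $\ell\le\tau$, every
deterred target lies in $\T_\ell$. It also satisfies $x_t\le\tau_t\le d_t$ by
Lemma~\ref{lem:equilibrium}(i). Therefore $R\le J$.

For (ii), deploy $K$ uniformly chosen edges of a minimum cut for $\T_\ell$. Each route to
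$\T_\ell$ is detected with probability at least $1/m(\ell)$.

For (iii), note that $\ell'>\ell$, so $\T_{\ell'}\subseteq\T_\ell$. Deploy a minimum cut for
$\T_{\ell'}$ together with $(1-m(\ell'))K$ uniformly chosen edges of a minimum cut for
$\T_\ell$. This gives
\[
 P(\ell')+\frac{1-m(\ell')}{m(\ell)}\bigl(P(\ell)-P(\ell')\bigr)\le F.
\]
Multiply by $m(\ell)$ and substitute $P(\ell)-P(\ell')=(P(\ell)-F)+(F-P(\ell'))$.
\end{proof}

\subsection{Balancing Large and Small Cuts}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Gamma=\max\{1,B/(\tau K)\}$. Lemma~\ref{lem:levels} gives
\begin{equation}
 \int_0^1m(\ell)\,d\ell\le\frac BK\le\tau\Gamma.
 \label{eq:m-budget}
\end{equation}
Since $g_t(d_t)\le\Delta_t$ at deterred targets and $g_t(d_t)=\Delta_td_t$ elsewhere,
\[
 \sum_t\alpha_tg_t(d_t)\le\sum_tw_td_t+R=\int_0^1P(\ell)\,d\ell+R=:U.
\]
By Lemma~\ref{lem:equilibrium}(iii), it suffices to prove $U\le\Gamma F$. Let $\bar m$ and
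$\bar P$ be the averages of $m$ and $P$ over $(\tau,1]$. All deterred targets lie in
$\T_\tau$, so
\begin{equation}
 R\le\sum_{t\in\T_\tau}w_t(1-d_t)=(1-\tau)\bigl(P(\tau)-\bar P\bigr).
 \label{eq:R-bound}
\end{equation}

Suppose first that $m(\tau)>1$. Use \eqref{eq:R-bound}, then the monotonicity of $P$, and
then Lemma~\ref{lem:deviations}(ii) with \eqref{eq:m-budget}. This gives
\[
 U\le\int_0^\tau P(\ell)\,d\ell+(1-\tau)P(\tau)
 \le\frac1\tau\int_0^\tau P(\ell)\,d\ell\le\Gamma F.
\]

From now on, suppose that $m(\tau)=1-\varepsilon$ with $\varepsilon\in[0,1]$. Choose
$b\in[0,\tau]$ such that $m>1$ on $(0,b)$ and $m\le1$ on $(b,1]$. Define
\[
 X=\int_0^b(m(\ell)-1)\,d\ell,\qquad
 Y=\int_b^\tau(1-m(\ell))\,d\ell,\qquad
 Q=F-\bar P.
\]
All three are nonnegative; for $Q$ this follows from Lemma~\ref{lem:deviations}(i). The
monotonicity of $m$ and \eqref{eq:m-budget} give
\begin{equation}
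 Y\le\varepsilon(\tau-b),
 \qquad
 X+(1-\tau)\bar m\le Y+\tau(\Gamma-1).
 \label{eq:XY}
\end{equation}

\paragraph{Levels whose cuts are too large.}
We claim that
\begin{equation}
 I:=\int_0^b(P(\ell)-F)\,d\ell\le(\Gamma-1)F+YQ.
 \label{eq:large}
\end{equation}
Lemma~\ref{lem:deviations}(ii) gives $I\le XF$, which proves the claim if $X\le\Gamma-1$.
Otherwise put $X'=X-(\Gamma-1)>0$. By \eqref{eq:XY}, we have $X'+(1-\tau)\bar m\le Y$.
Since $\tau\le1/2$, we also have $Y\le\tau-b\le1-\tau-b$. It follows that $\bar m<1$ and
\begin{equation}
 X'+b\bar m\le Y-(1-\tau-b)\bar m\le Y(1-\bar m).
 \label{eq:Xprime}
\end{equation}
Fix $\ell\in(0,b)$ and average Lemma~\ref{lem:deviations}(iii) over $\ell'\in(\tau,1]$. On
its right side, the first factor is nonincreasing in $\ell'$ and the second is
nondecreasing. By Chebyshev's integral inequality, the average of their product is at most
the product of their averages. Hence
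\[
 (1-\bar m)(P(\ell)-F)\le(m(\ell)-1+\bar m)Q.
\]
Integrating over $(0,b)$ gives $(1-\bar m)I\le(X+b\bar m)Q$. Combine the two bounds on $I$
with weights $1-\zeta$ and $\zeta$, where $\zeta=X'/X\in(0,1]$:
\[
 I\le(1-\zeta)XF+\frac{\zeta(X+b\bar m)}{1-\bar m}\,Q
 \le(\Gamma-1)F+\frac{X'+b\bar m}{1-\bar m}\,Q.
\]
Now \eqref{eq:Xprime} proves \eqref{eq:large}.

\paragraph{Levels whose cuts fit.}
For $\ell\in(b,\tau]$, Lemma~\ref{lem:deviations}(i) gives
$F-P(\ell)\ge m(\ell)(F-P(\ell))\ge(1-m(\ell))R$. Therefore
\begin{equation}
 \int_b^\tau(P(\ell)-F)\,d\ell\le-YR,
 \qquad
 \int_\tau^1(P(\ell)-F)\,d\ell=-(1-\tau)Q.
 \label{eq:small}
\end{equation}

\paragraph{Adding the levels.}
Equations \eqref{eq:large} and \eqref{eq:small} yield
\begin{equation}
 U-\Gamma F\le(1-Y)R-(1-\tau-Y)Q.
 \label{eq:sum}
\end{equation}
Write $Q=(F-P(\tau))+(P(\tau)-\bar P)$; both terms are nonnegative. Because
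$Y\le\varepsilon\tau\le\varepsilon(1-\tau)$, we have $1-\tau-Y\ge(1-\tau)m(\tau)\ge0$.
Lemma~\ref{lem:deviations}(i) at $\ell=\tau$ and inequality \eqref{eq:R-bound} now give,
respectively,
\begin{align*}
 (1-\tau-Y)\bigl(F-P(\tau)\bigr)&\ge\varepsilon(1-\tau)R,\\
 (1-\tau-Y)\bigl(P(\tau)-\bar P\bigr)&\ge\Bigl(1-\frac Y{1-\tau}\Bigr)R.
\end{align*}
Substituting into \eqref{eq:sum},
\[
 U-\Gamma F\le\Bigl(\frac{\tau}{1-\tau}\,Y-\varepsilon(1-\tau)\Bigr)R
 \le\bigl(Y-\varepsilon(1-\tau)\bigr)R\le0.\qedhere
\]
\end{proof}

The proof uses the attacker's equilibrium condition only through $x_t\le\tau_t$. The
guarantee therefore also holds for a defender who best responds to any attacker that does
not lose in expectation at any target.

\subsection{Tightness}

\begin{proposition}
\label{prop:star}
Let $\kappa>0$, and let $B,K$ be positive integers with $K<(1+\kappa)B$. There is a star
satisfying \eqref{eq:conflict}, with $\kappa_t=\kappa$ for all $t$, on which some Nash
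equilibrium with $K$ checkpoints has $\Weq<W^*(B)$. If $(1+\kappa)B$ is an integer, then for
every $\epsilon>0$ the star can be chosen so that
$\Weq/W^*(B)\le K/((1+\kappa)B)+\epsilon$.
\end{proposition}
\begin{proof}
Let the center be the source, and let the $n>(B+K)/\tau$ leaves be targets with $\Delta_t=1$
and $L_t=\omega\in[\tau,1)$. The defender covers a uniformly random set of $K$ edges, and
the attacker attacks every target. Each attack is profitable because $K/n<\tau$, and all
sets of $K$ edges are equally good for the defender. This is a Nash equilibrium with gain
$K$.

Let $j=\lfloor B/\tau\rfloor\ge K$. Every vector in $[0,1]^n$ with sum $B$ is the vector of
marginals of a distribution over sets of size $B$. So some commitment covers $j$ edges with
probability $\tau$ each, and one further edge with probability $B-j\tau$. Its gain is
$\omega j+B-j\tau$. Since $K<B/\tau$, either $j>K$ or $B-j\tau>0$. Both claims follow by
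taking $\omega$ close to $1$.
\end{proof}

The proof of Theorem~\ref{thm:main} used $\kappa\ge1$ several times. The formula itself
fails below that value.

\begin{proposition}
\label{prop:transition}
For every rational $\kappa\in(0,1)$, there are a checkpoint game satisfying
\eqref{eq:conflict} with $\kappa_t=\kappa$ for all $t$, integers $B$ and $K=(1+\kappa)B$,
and a Nash equilibrium with $K$ checkpoints such that $\Weq<W^*(B)$.
\end{proposition}
\begin{proof}
Here $\tau>1/2$. Choose an integer $K>\tau/(2\tau-1)>1$ such that $B=\tau K$ and $K/\tau$
are integers. Join the source to target $t_1$ by an outer bundle of $K/\tau$ parallel edges.
Join $t_1$ to target $t_2$ by an inner bundle of $K-1$ parallel edges. Set
\[
 \Delta_1=\frac{1-\tau}{1-\tau/K},\qquad\Delta_2=1-\Delta_1>0,\qquad
 L_i=\omega\Delta_i\quad\text{with }\omega\in[\tau,1).
\]
Let the defender cover $K$ uniformly chosen outer edges. Let the attacker attack both
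targets, choosing its edges independently and uniformly. Every route is detected with
probability $\tau$, so the attacker is best responding. If the defender uses $j$ inner and
$K-j$ outer checkpoints, the escape probability weighted by $\Delta_1,\Delta_2$ is
\[
 \Bigl(1-\tau+\frac{\tau j}K\Bigr)\Bigl(1-\frac{\Delta_2j}{K-1}\Bigr).
\]
This is concave in $j$ and equals $1-\tau$ at $j=0$ and at $j=K-1$. Hence the defender is
best responding too, and $\Weq=\tau$.

Now commit as follows. With probability $f=1/((1-\tau)K+\tau)$, cover $B$ uniformly chosen
outer edges. Otherwise cover $B$ uniformly chosen inner edges. Then $d_{t_1}=f\tau^2$ and
$d_{t_2}=f\tau^2+(1-f)\tau K/(K-1)=\tau$. As $\omega\to1$, the gain tends to
$1-\Delta_1(1-f\tau^2)$. This exceeds $\tau$ exactly when $f\tau K>1$, which holds by the
choice of $K$.
\end{proof}

\section{Mixed Stackelberg Game with Checkpoints}
\label{sec:stackelberg}

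We now restore the power to commit, but we require the commitment to be found in polynomial
time. Payoffs are rational, and an algorithm outputs a list of configurations with rational
probabilities.

\subsection{An Approximation Algorithm}

\begin{theorem}
\label{thm:algorithm}
Assume \eqref{eq:conflict}, and let $\kappa\ge1$ satisfy $\kappa_t\le\kappa$ for every
target. Given the game and a positive integer $K$, one can compute in polynomial time a
commitment $\sigma$ with $K$ checkpoints such that, for every positive integer $B$,
\[
 W(\sigma)\ge\min\left\{1,\frac{K}{(1+\kappa)B}\right\}W^*(B).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:algorithm}. A linear program produces two nested profiles. The
commitment combines one complete cut with a random part of a second cut. No attacker best
response is computed.
\end{proof}

\subsection{Computational Complexity}

We use the Small-Set Expansion Hypothesis of Raghavendra and Steurer
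\cite{raghavendra2010}. For a vertex set $Z$, let $\partial Z$ be the set of edges leaving
it. The hypothesis states that for every $\eta>0$ there is $\delta\in(0,1)$ such that, given
an $r$-regular graph on $n$ vertices with $k=\delta n$ an integer, it is NP-hard to
distinguish the following cases.
\begin{itemize}[leftmargin=2em,itemsep=0.1em]
\item \textsc{Yes}: some set $Z$ of $k$ vertices has $|\partial Z|\le\eta rk$.
\item \textsc{No}: every set $Z$ of $k$ vertices has $|\partial Z|\ge(1-\eta)rk$.
\end{itemize}

\begin{theorem}
\label{thm:hardness}
Assume the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$. Fix positive
rationals $\kappa$, $c$, and $\epsilon$. No polynomial time algorithm, given a checkpoint
game and $B$, always returns a commitment $\sigma$ with at most $cB$ checkpoints and
\[
 W(\sigma)\ge\Bigl(\frac c{1+\kappa}+\epsilon\Bigr)W^*(B).
\]
This holds even with one source and identical targets that satisfy \eqref{eq:conflict} and
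have $\kappa_t=\kappa$.
\end{theorem}
\begin{proof}
Appendix~\ref{app:hardness} gives the reduction.
\end{proof}

Under these hypotheses and for $\kappa\ge1$, the single curve $\min\{1,c/(1+\kappa)\}$ thus
describes two defenders who have $c$ times the checkpoints of the benchmark. One cannot
commit and receives its worst equilibrium payoff. The other can commit but computes in
polynomial time. This is an equality of worst-case guarantees. It does not say that the two
defenders do equally well on each network, or that an equilibrium is easy to compute.

\section{Imperfect Sensors and Several Budgets}
\label{sec:imperfect}

With imperfect sensors, a cut no longer guarantees detection. We use a different deviation:
the defender discards part of its configuration and deploys a draw from the commitment in
its place. Testing an equilibrium against the benchmark solution in this way is familiar
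from price of anarchy proofs \cite{vetta2002,roughgarden2015}.

\subsection{Making Room}

The committed defender has \emph{base} budgets, and the simultaneous game is played with
\emph{enlarged} budgets. For $c\ge1$, say that the enlarged budgets \emph{have room $c$} if
every configuration feasible for them has a random subconfiguration that retains each sensor
with probability at least $1-1/c$ and always leaves at least the base amount of every
resource unused.

\begin{lemma}
\label{lem:room}
The enlarged budgets have room $c$ in each of the following cases.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item Only the number of sensors is limited, with base limit $B$ and enlarged limit
$K\ge cB$.
\item There are $N$ linear budgets, each sensing action uses at most the fraction $s$ of
each base budget, and every budget is enlarged by a factor of at least $(1+Ns)c$.
\end{enumerate}
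\end{lemma}
\begin{proof}
For (i), clear $B$ uniformly chosen slots out of $K$. For (ii), normalize the base budgets
to $1$ and put $p=1/c$. Let $A$ be the matrix with $N$ rows that lists the resource use of
the sensors in $z$. The point $(1-p)\mathbf1$ lies in the polytope
$\{y\in[0,1]^z:Ay=(1-p)A\mathbf1\}$, so it is the mean of a random vertex. A vertex has at
most $N$ fractional coordinates. Draw such a vertex $y$, and retain each sensor $h$ with
probability $y_h$. Overall, each sensor is retained with probability $1-p$. If an enlarged
budget equals $c'\ge(1+Ns)c$, the retained sensors use at most $(1-p)c'+Ns\le c'-1$ of it.
\end{proof}

Part (ii) covers the constraints of \cite{lin2026} with $N=3$. Deployment cost and server
load are linear. The false alarm limit $\bar P_{\mathrm{fa}}$ is the linear constraint
$\sum_{h\in z}-\ln(1-p_h^{\mathrm{fa}})\le-\ln(1-\bar P_{\mathrm{fa}})$, where
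$p_h^{\mathrm{fa}}$ is the false alarm probability of $h$. By Bernoulli's inequality,
multiplying $\bar P_{\mathrm{fa}}$ by $c'\ge1$ either multiplies the right side by at least
$c'$ or removes the constraint. If every action is affordable by itself under the base
budgets, then $1+Ns\le4$.

\subsection{Stackable Sensors}

Define
\begin{equation}
 c^*=1+\max_{t\in\T}\frac{\omega_t-\tau_t}{\tau_t(1-\tau_t)}.
 \label{eq:cstar}
\end{equation}
Since $\tau_t\le\omega_t<1$, we have $1\le c^*<2+\max_t\kappa_t$.

\begin{theorem}
\label{thm:stackable}
Assume \eqref{eq:conflict}, and let sensors be stackable. If the enlarged budgets have room
$c^*$, then $\Weq\ge W(\sigma)$ for every equilibrium under the enlarged budgets and every
commitment $\sigma$ under the base budgets.

When only the number of sensors is limited, the resulting condition $K\ge c^*B$ is exact.
For any common thresholds $0<\tau<\omega<1$ and integers $B\le K<c^*B$, some star has a Nash
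equilibrium with $\Weq<W^*(B)$.
\end{theorem}
\begin{proof}
Put $p=1/c^*$ and $d=d(\sigma)$. Let the defender make room and then add an independent draw
from $\sigma$. That draw misses each route to $t$ with probability at most $1-d_t$. By the
thinning bound, an attack on $t$ now escapes with probability at most
$(1-d_t)(1-(1-p)x_t)$. Lemma~\ref{lem:equilibrium}(ii) gives
\begin{equation}
 \sum_tw_td_t\bigl(1-(1-p)x_t\bigr)\le pF.
 \label{eq:stack}
\end{equation}
Every target satisfies $d_t(1-(1-p)x_t)\ge pd_t$. A deterred target has
$x_t\le\tau_t\le d_t$, so
\[
 d_t\bigl(1-(1-p)x_t\bigr)\ge\tau_t\bigl(1-(1-p)\tau_t\bigr)
 =p\bigl(\tau_t+(c^*-1)\tau_t(1-\tau_t)\bigr)\ge p\,\omega_t.
\]
In both cases, the term of \eqref{eq:stack} for $t$ is at least $p\,\alpha_tg_t(d_t)$.
Lemma~\ref{lem:equilibrium}(iii) with $\Gamma=1$ proves the first claim.

For the second, take a star with the source at its center. It has $B$ major targets with
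$\Delta_t=1$ and $K-B$ minor targets with $\Delta_t=1-\tau$. Every sensor has detection
probability $\tau$. Let the defender put one sensor on each edge. The attacker is then
indifferent, and we let it attack every target. The first sensor adds $\tau$ to the gain on
a major edge and $\tau(1-\tau)$ on a minor edge. Any later sensor adds at most
$\tau(1-\tau)$. So this is a Nash equilibrium, and its gain is
$B\tau+(K-B)\tau(1-\tau)<B\omega$. Committing one sensor to each major edge gains $B\omega$.
\end{proof}

If $\omega_t=\tau_t$ for every target, then $c^*=1$. The deviation discards the whole
configuration, so it needs neither stacking nor larger budgets. Together with
\cite[Theorem~6.1]{lin2026}, this recovers the equality of the defender's Nash and
Stackelberg payoffs in \cite[Theorem~6.4]{lin2026}, and it allows a different zero-sum
weight at each target.

\subsection{Exclusive Sensors}

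\begin{theorem}
\label{thm:exclusive}
Assume \eqref{eq:conflict}, let sensors be exclusive, and suppose the enlarged budgets have
room $c$. For every equilibrium under the enlarged budgets and every commitment $\sigma$
under the base budgets, with $d=d(\sigma)$,
\begin{equation}
 \Weq\ge\sum_{t\in\T}
 \min\Bigl\{L_t,\ \Delta_t\bigl(d_t+(c-1)\pos{d_t-\tau_t}\bigr)\Bigr\}.
 \label{eq:margin}
\end{equation}
In particular, $\Weq\ge W(\sigma)$ if every target deterred by $\sigma$ has
$d_t\ge\tau_t+(\omega_t-\tau_t)/c$.
\end{theorem}
\begin{proof}
Put $p=1/c$. The defender makes room in $z$ and adds an independent draw $z^*$ from
$\sigma$. On an edge that receives two sensors, it keeps one with the larger detection
probability. The result is feasible.

Give each edge an independent uniform variable in $[0,1]$, and let sensor $h$ detect when
the variable of its edge is below $\rho_h$. The merged configuration then detects whenever
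$z^*$ or a retained sensor of $z$ would. Condition on an attack on $t$, and let $d_t'\ge d_t$
be the probability that $z^*$ detects it. With probability at least $\pos{x_t-d_t'}$, the
configuration $z$ detects it and $z^*$ does not. In that event a detecting sensor is
retained with probability at least $1-p$. The new detection probability is therefore at
least
\begin{align*}
 d_t'+(1-p)\pos{x_t-d_t'}
 &\ge d_t+(1-p)\pos{x_t-d_t}\\
 &=(1-p)x_t+p\bigl(d_t+(c-1)\pos{d_t-x_t}\bigr).
\end{align*}
Parts (i) and (ii) of Lemma~\ref{lem:equilibrium} give
$F\ge\sum_t\alpha_t\Delta_t(d_t+(c-1)\pos{d_t-\tau_t})$. Adding $\sum_t(1-\alpha_t)L_t$
proves \eqref{eq:margin}. Under the margin condition, each term of \eqref{eq:margin} equals
$g_t(d_t)$.
\end{proof}

\section{Limits of the Comparison}
\label{sec:limits}

Each example below removes one assumption. In each case, no fixed enlargement of the budget
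makes every equilibrium as good as commitment.

\begin{example}[Attacks that benefit both players]
\label{ex:conflict}
Take one edge and one target with $\tau_t>\omega_t$. By covering the edge with a checkpoint
with probability $\tau_t$, a committed defender invites an attack and gains
$\Delta_t\tau_t>L_t$. In an equilibrium with $\alpha_t>0$, the defender's optimality would
force $x_t=1>\tau_t$. So every equilibrium has $\alpha_t=0$ and gain $L_t$, for every
$K\ge1$.
\end{example}

\begin{example}[Exclusive sensors without a margin]
Take one edge whose only sensor has detection probability $\tau_t<\omega_t$. Committing to
this sensor gains $L_t$. Deploying it while the indifferent attacker attacks is a Nash
equilibrium under every larger budget, and it gains only $\Delta_t\tau_t<L_t$.
\end{example}

\begin{example}[An attacker limited to one target]
Given $K$, take a star with $n+1$ targets, where $n\ge4K$. The attacker's payoffs are
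$\pm1$ everywhere. The defender's payoffs are $\pm1$ at $n$ targets and $\pm1/4$ at the last
one. Let the defender place $K$ checkpoints uniformly. Let the attacker choose the last
target with probability $4/(n+4)$ and each other target with probability $1/(n+4)$. This is
a Nash equilibrium, with defender utility
\[
 -\Bigl(1-\frac{2K}{n+1}\Bigr)\frac{n+1}{n+4}<-\frac5{16}.
\]
A commitment to one uniformly placed checkpoint has utility above $-1/4$, because the tie is
broken toward the last target. Here commitment redirects an attack. Our results rely on the
feature of \cite{lin2026} that the attacker decides on each target separately.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

When the attacker may strike any number of targets and no attack benefits both players,
commitment can be replaced by a number of checkpoints or stackable sensors that does not
depend on the network. For checkpoints and $\kappa\ge1$, the exact factor is $1+\kappa$.
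Under the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$, a defender who can
commit but must compute efficiently needs the same factor in the worst case. For stackable
sensors of unit cost, the exact factor for equilibria is \eqref{eq:cstar}.

Three questions remain open. For checkpoints with $\kappa<1$, a factor of $2$ suffices, but
we have not determined the least one. We do not know whether the factor $1+Ns$ for several
budgets is necessary. Finally, our algorithm covers only checkpoints, and we have not
determined the best polynomial time guarantee for imperfect sensors.

\appendix

\section{Proof of Theorem~\ref{thm:algorithm}}
\label{app:algorithm}

We may take $\kappa=\max\{1,\max_t\kappa_t\}$, which is rational. For a profile $\pi$, write
$g(\pi)=\sum_tg_t(\pi_t)$ and $\supp\pi=\{t:\pi_t>0\}$. The first lemma combines the layered
cut representation of ordered labels \cite{ishikawa2003} with the reduction to two nested
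solutions used for unbalanced cuts \cite{hayrapetyan2005}.

\begin{lemma}
\label{lem:lp}
One can compute in polynomial time a number $\beta\in[0,1]$ and profiles $\pi^1\le\pi^2$,
with entries in $\{0\}\cup[\tau,1)$, such that
\begin{align}
 (1-\beta)\cost(\pi^1)+\beta\cost(\pi^2)&\le\tau K,
 \label{eq:two-cost}\\
 (1-\beta)g(\pi^1)+\beta g(\pi^2)&\ge\min\{1,\tau K/B\}\,W^*(B),\qquad\forall B.
 \label{eq:two-value}
\end{align}
\end{lemma}
\begin{proof}
Let $\theta_1<\dots<\theta_n$ be the distinct values of $\tau_t$, and put $\theta_0=0$.
Consider the program
\begin{equation}
\begin{aligned}
 \max\quad&\sum_{t\in\T}\sum_{j=1}^n\bigl(g_t(\theta_j)-g_t(\theta_{j-1})\bigr)f_{t,j}\\
 \text{s.t.}\quad
 &\sum_{j=1}^n(\theta_j-\theta_{j-1})\sum_{\{u,v\}\in\mathcal E}|f_{u,j}-f_{v,j}|\le\tau K,\\
 &1\ge f_{v,1}\ge\dots\ge f_{v,n}\ge0\quad\forall v\in\mathcal V,
 \qquad f_{v,1}=0\quad\forall v\in\mathcal S.
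\end{aligned}
\label{eq:lp}
\end{equation}
It is a linear program of polynomial size after the absolute values are linearized.

Take an optimal commitment with $B$ checkpoints and the distances of
Lemma~\ref{lem:levels}. Let $f_{v,j}$ be the fraction of $[\theta_{j-1},\theta_j]$ that lies
below $\dist(v)$. An edge $e=\{u,v\}$ contributes at most $|\dist(u)-\dist(v)|\le y_e$ to
the first constraint, so the left side is at most $B$. Target $t$ contributes to the
objective the value at $\hat d_t$ of the piecewise linear interpolant of $g_t$ through
$\theta_0,\dots,\theta_n$, extended as a constant beyond $\theta_n$. This interpolant
dominates $g_t$, because $g_t$ is affine on each $[\theta_{j-1},\theta_j)$ and only jumps
upward. The objective is therefore at least $W^*(B)$. Scaling $f$ by $\min\{1,\tau K/B\}$
shows that the optimum of \eqref{eq:lp} is at least the right side of \eqref{eq:two-value}.

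Now let $f$ be optimal. For $\xi\in(0,1]$, define the profile
\[
 \pi_t(\xi)=\sum_{j:\ f_{t,j}\ge\xi}(\theta_j-\theta_{j-1})\in\{\theta_0,\dots,\theta_n\}.
\]
For $\ell\in(\theta_{j-1},\theta_j]$, the edges leaving $\{v:f_{v,j}\ge\xi\}$ form a cut for
$\T_\ell(\pi(\xi))$. Hence, for uniform $\xi$, the expected cost of $\pi(\xi)$ is at most
$\tau K$, and the expectation of $g(\pi(\xi))$ is the optimum of \eqref{eq:lp}. These
profiles form a chain with polynomially many members, whose costs are found by minimum cut
computations. Maximize the expectation of $g$ over distributions on the chain with expected
cost at most $\tau K$. This linear program has two constraints besides nonnegativity, so a
basic optimal solution uses at most two profiles. They are $\pi^1\le\pi^2$, possibly equal.
\end{proof}

\begin{lemma}
\label{lem:realize}
Let $Z\subseteq\T$, a rational profile $\psi$, and a rational $\gamma\in[0,1]$ satisfy
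\[
 \lambda(\supp\psi)\le K\le\lambda(Z),
 \qquad
 \gamma\lambda(Z)+\cost(\psi)\le K.
\]
Then one can compute in polynomial time a commitment $\sigma$ with $K$ checkpoints such that
$d_t(\sigma)\ge\gamma+(1-\gamma)\psi_t$ for every $t\in Z$.
\end{lemma}
\begin{proof}
Arrange the edges of a minimum cut for $Z$ in a cyclic order. Draw $\ell$ uniformly from
$(0,1]$, and deploy a minimum cut for $\T_\ell(\psi)$, of size $k(\ell)\le K$. Also deploy
$K-k(\ell)$ consecutive edges of the cyclic order, starting at an independent uniform
position. This distribution has at most $(|\T|+1)|\mathcal E|$ configurations.

Fix a route to $t\in Z$ and one of its edges in the cut for $Z$. The route escapes only if
$\ell>\psi_t$ and that edge is not among the consecutive edges. Since $k(\ell)$ is
nonincreasing, this has probability
\[
 \int_{\psi_t}^1\Bigl(1-\frac{K-k(\ell)}{\lambda(Z)}\Bigr)d\ell
 \le(1-\psi_t)\Bigl(1-\frac{K-\cost(\psi)}{\lambda(Z)}\Bigr)
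 \le(1-\psi_t)(1-\gamma).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
Apply Lemma~\ref{lem:lp}, and put $Z=\supp\pi^2$ and $C=\lambda(Z)$. It suffices to find a
commitment whose detection probabilities satisfy
\begin{equation}
 d_t\ge\min\{\pi^2_t,\ \beta+(1-\beta)\pi^1_t\},\qquad\forall t\in Z.
 \label{eq:goal}
\end{equation}
Indeed, we then have $g_t(d_t)\ge(1-\beta)g_t(\pi^1_t)+\beta g_t(\pi^2_t)$ for every target.
This is clear if $d_t\ge\pi_t^2$ or $d_t\ge\tau_t$. Otherwise
$\tau_t>d_t\ge\beta+(1-\beta)\pi_t^1\ge\pi^1_t$, so
$g_t(d_t)=\Delta_td_t\ge\beta\Delta_t+(1-\beta)g_t(\pi^1_t)$, and
$\Delta_t\ge g_t(\pi^2_t)$. The theorem then follows from \eqref{eq:two-value}.

If $C\le K$, deploy a minimum cut for $Z$. Assume from now on that $C>K$. Every nonzero
entry of the two profiles is at least $\tau$. Hence
\[
 \cost(\pi^2)=\tau C+H,
 \qquad\text{where}\quad H=\int_\tau^1\lambda(\T_\ell(\pi^2))\,d\ell.
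\]
Also $\cost(\pi^1)\le\cost(\pi^2)$, so \eqref{eq:two-cost} gives
$\tau\lambda(\supp\pi^1)\le\cost(\pi^1)\le\tau K$.

\paragraph{Case 1: $\beta\le2/3$.}
Let $\psi_t=\min\{\pi^1_t,\pos{\pi^2_t-\beta}/(1-\beta)\}$. Then $\lambda(\supp\psi)\le K$
and $\cost(\psi)\le\cost(\pi^1)$. By \eqref{eq:two-cost},
\[
 \tau(K-\beta C)\ge(1-\beta)\cost(\pi^1)+\beta H.
\]
If $\beta\le1/2$, the right side is at least $\cost(\psi)/2$. If $\beta>1/2\ge\tau$, then
\[
 (1-\beta)\cost(\psi)\le\int_\beta^1\lambda(\T_\ell(\pi^2))\,d\ell\le H,
\]
and the right side is at least $(1-\beta^2)\cost(\psi)\ge\cost(\psi)/2$. Since $\tau\le1/2$,
we obtain $\beta C+\cost(\psi)\le K$ in both cases. Lemma~\ref{lem:realize} with
$\gamma=\beta$ gives \eqref{eq:goal}.

\paragraph{Case 2: $\beta>2/3$.}
Here $\cost(\pi^2)\le3\tau K/2$. Let $\gamma$ be the largest entry of $\pi^2$ with
$\lambda(\T_\gamma(\pi^2))>K$, so that $\tau\le\gamma<1$. Put
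$\psi_t=\pos{\pi^2_t-\gamma}/(1-\gamma)$. Then $\lambda(\supp\psi)\le K$. Splitting the
levels at $\tau$ and $\gamma$ gives
$\cost(\pi^2)\ge\tau C+(\gamma-\tau)K+(1-\gamma)\cost(\psi)$, and so
\[
 \tau(C-K)+(1-\gamma)\cost(\psi)\le(3\tau/2-\gamma)K.
\]
Both terms on the left are nonnegative. It follows that
\[
 \gamma C+\cost(\psi)\le
 K\left(\gamma+\max\Bigl\{\frac\gamma\tau,\frac1{1-\gamma}\Bigr\}
 \Bigl(\frac{3\tau}2-\gamma\Bigr)\right).
\]
If the maximum is $\gamma/\tau$, the factor multiplying $K$ is
$(\gamma/\tau)(5\tau/2-\gamma)\le25\tau/16<1$. If it is $1/(1-\gamma)$, the factor is at
most $1$, because $3\tau/2-\gamma\le3/4-\gamma\le(1-\gamma)^2$. Lemma~\ref{lem:realize}
therefore gives $d_t\ge\gamma+(1-\gamma)\psi_t\ge\pi^2_t$ on $Z$, which implies
\eqref{eq:goal}.
\end{proof}

\section{Proof of Theorem~\ref{thm:hardness}}
\label{app:hardness}

\begin{proof}
Suppose such an algorithm exists. Choose a rational $\omega\in(\tau,1)$ with
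$\omega(c\tau+\epsilon)\ge c\tau+\epsilon/2$. Put $M=\max\{1,2c\}$, choose an integer
$p\ge32c/\epsilon$, and choose a rational $\eta>0$ such that
\[
 p\eta\le\min\Bigl\{\frac12,\frac{\epsilon}{8c\tau}\Bigr\},
 \qquad
 2\eta M^2<\frac\epsilon{16}.
\]
Let $H$ be an $r$-regular instance of small-set expansion for this $\eta$, with set size
$k$. We may assume $k\ge\max\{2/\tau,8c/\epsilon\}$, since smaller instances can be decided
by enumeration.

\paragraph{Construction.}
Make every vertex of $H$ a target with
\[
 U_A^u=1,\qquad U_A^d=-\kappa,\qquad U_D^u=-\omega,\qquad U_D^d=1-\omega.
\]
Thus $\Delta_t=1$, $L_t=\omega$, and \eqref{eq:conflict} holds. Replace each edge of $H$ by
$p$ parallel edges. Add one source, and join it to each target by $r$ parallel edges. Set
\[
 B=\lceil\tau rk(1+p\eta)\rceil\le2\tau rk.
\]
Run the algorithm to obtain a commitment $\sigma$ with at most $cB$ checkpoints. Compute its
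marginals $y$, the distances of Lemma~\ref{lem:levels}, and the set
$D=\{t:\dist(t)\ge\tau\}$. This takes polynomial time. We show that $|D|$ distinguishes the
two cases.

\paragraph{In a \textsc{Yes} instance, $|D|\ge\epsilon k/4$.}
Let $Z$ have $k$ vertices and $|\partial Z|\le\eta rk$ in $H$. The network edges leaving $Z$
form a cut for $Z$ of size at most $rk(1+p\eta)$. Cover $B$ uniformly chosen edges of this
cut, or all of them if there are fewer. This deters every target in $Z$, so
$W^*(B)\ge\omega k$. The algorithm's guarantee gives $W(\sigma)\ge(c\tau+\epsilon/2)k$.

On the other hand, $d_t(\sigma)$ is at most the average of $y_e$ over the $r$ edges from the
source to $t$. Hence $\sum_td_t(\sigma)\le cB/r$. Every deterred target lies in $D$ and
contributes less than $1$. Therefore
\[
 W(\sigma)\le|D|+\frac{cB}r\le|D|+c\tau k(1+p\eta)+c
 \le|D|+\Bigl(c\tau+\frac\epsilon4\Bigr)k.
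\]
The two bounds give $|D|\ge\epsilon k/4$.

\paragraph{In a \textsc{No} instance, $|D|<\epsilon k/8$.}
Lemma~\ref{lem:levels} gives $\tau\lambda(D)\le cB\le2c\tau rk$. Remove a minimum cut for
$D$, and let $Z\supseteq D$ be the set of targets separated from the source. Every network
edge leaving $Z$ was removed, so
\[
 r|Z|+p|\partial Z|\le2crk.
\]
Thus $|Z|\le Mk$ and $|\partial Z|\le\epsilon rk/16$.

It remains to bound the number $e(Z)$ of edges of $H$ inside $Z$. We use the usual passage
from sets of size $k$ to sets of comparable size; compare \cite{raghavendra2012}. Every set
of $k$ vertices spans at most $\eta rk/2$ edges, and therefore so does every smaller set. If
$|Z|>k$, averaging over the subsets of $Z$ of size $k$ gives
\[
 2e(Z)\le\eta rk\,\frac{|Z|(|Z|-1)}{k(k-1)}\le2\eta M^2rk,
\]
where we used $k\ge2$. In either case $2e(Z)<\epsilon rk/16$. Hence
$r|D|\le r|Z|=|\partial Z|+2e(Z)<\epsilon rk/8$.

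The algorithm would therefore solve an NP-hard problem in polynomial time, contradicting
$\mathrm P\ne\mathrm{NP}$.
\end{proof}

\end{document}
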